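# On an Elementary Proof of the Smoothing Theorem for Parametric Minimax-Functions

Claude

*Autonomous unpublished manuscript*

Levitin and Tichatschke smoothed the value of a parametric convex-concave game by adding quadratic terms in the strategies of both players. We give a short, self-contained proof of their main result. The pay-off is assumed to be continuous and continuously differentiable in the parameter, and the sets of optimal strategies to be non-empty and bounded. Then the regularized value is continuously differentiable, its error is $O(\varepsilon)$ uniformly on compact sets of parameters, and the regularized solutions converge to the normal solutions. This convergence is uniform on a compact set if and only if the normal solutions are stable on it.

The proof rests on two convexity arguments for the duality gap and one two-sided inequality. It quotes no minimax theorem, stability theorem or envelope theorem.

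*Keywords:* parametric minimax problems, regularization, duality gap, normal solutions

*Mathematics Subject Classification:* 90C31, 90C47, 49J35

## 1. Introduction

Consider the problem

$$f(x)\to\min,\quad\text{s.t. } x\in Q,\qquad\text{where}\quad f(x):=\inf_{y\in\mathcal Y}\sup_{z\in\mathcal Z}F(x,y,z),\quad x\in\mathcal G. \tag{1.1}$$

Here $Q\subset\mathcal G$ are closed sets, $\mathcal Y,\mathcal Z$ are non-empty closed convex sets, all spaces are Euclidean, and $F$ is convex-concave in $(y,z)$. When $F$ is the Lagrange function of a concave program without duality gap, $f$ is the optimal value of that program and is called a *generalized max-function*.

Smoothness of $F$ does not pass to $f$. Levitin and Tichatschke [9] therefore replace $f$ by

$$f(\varepsilon,x):=\inf_{y\in\mathcal Y}\sup_{z\in\mathcal Z}\big\{F(x,y,z)+\varepsilon\|y\|^2-\varepsilon\|z\|^2\big\},\qquad\varepsilon>0. \tag{1.2}$$

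Their main result is spread over several statements. Suppose that $F$ and $\nabla_xF$ are continuous and that, for each $x\in\mathcal G$, both players have non-empty bounded sets of optimal strategies (Assumptions 2.1 and 2.2 below). Then the following assertions hold.

| Assertion | In [9] | Here |
|---|---|---|
| The game (1.2) has a unique saddle point $w(\varepsilon,x)$. It is continuous and approaches the optimal strategies at $x_0$ as $(\varepsilon,x)\to(0,x_0)$. | 3.1, 3.2, 3.4 | 3.1, 3.3 |
| $f(\varepsilon,\cdot)$ is continuously differentiable, with an explicit gradient. | 4.4 | 4.2 |
| $f(\varepsilon,x)-f(x)$ obeys explicit two-sided estimates. | 4.6–4.8 | 4.3 |
| $w(\varepsilon,x)$ tends to the saddle point of least norm, uniformly on compact sets on which that point is stable. | 5.1–5.3 | 5.1, 5.2 |
| The error is $O(\varepsilon)$ uniformly on compact sets. | 6.1–6.3 | 6.1 |

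The proof in [9] imports a minimax theorem for unbounded sets, Gol'stein's theorem on upper semi-continuity of optimal strategies [6], and results on strongly convex programs from [8]. It then differentiates the inner and the outer extremum one after the other, and obtains convergence by estimating projections onto the optimal sets. Alternatively, one could pass to the maximal monotone operator of the game [14] and use Browder's regularization theory [2]. Differentiability and the dependence on $x$ would then still have to be treated.

We work with the pair $(y,z)$ and the parameter $(\varepsilon,x)$ throughout. The main saving comes from Lemma 3.2, whose hypothesis concerns *minimizers of the duality gap* and does not presuppose a saddle point of the limiting game. This one lemma gives the minimax equality for $\varepsilon=0$, the continuity of $w$, upper semi-continuity of the optimal sets, and the uniform bounds. The single inequality (4.1) then gives the gradient, the error estimates and the selection of the normal solution. Apart from compactness and the mean value theorem, we use only the fact that a real convex function on a convex subset of a Euclidean space has an affine minorant.

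The individual devices are classical; what is offered here is their arrangement.

- The skew-symmetric function (2.1) is that of Nikaidô and Isoda [12]. Proofs of the minimax theorem by minimizing a functional built from it are given in [11] and [3].
- The proof of Lemma 3.1 is a symmetric form of the perturbation argument usually attributed to Shiffman (see [7] and [5], Chap. VI).
- The proof of Lemma 3.2 adapts the recession argument of convex analysis ([13], §8).
- Inequality (4.1) is the usual starting point of envelope theorems for saddle points (see [6], [10]). Its special case in Theorem 4.3 is the computation made in [9].
- Combining a norm bound with a cluster point argument, as in Section 5, is standard in Tikhonov regularization [2], [16].

The non-parametric case was treated in [15]. Related smoothings have recently been used in bilevel optimization, with one regularized variable in [1] and two in [4].

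Section 2 fixes the assumptions and introduces the gap. Section 3 establishes existence and stability of saddle points. Section 4 contains the gradient formula and the pointwise estimates, Section 5 the convergence to normal solutions, and Section 6 the uniform estimates.

## 2. Assumptions and the duality gap

The following assumption is always in force.

**Assumption 2.1.** $F$ and $\nabla_xF$ exist and are jointly continuous on the whole space. For each $x\in\mathcal G$, the function $F(x,\cdot,\cdot)$ is convex-concave on $\mathcal W:=\mathcal Y\times\mathcal Z$.

For $p=(\varepsilon,x)\in\mathcal P:=[0,\infty)\times\mathcal G$ put

$$F_p(y,z):=F(x,y,z)+\varepsilon\|y\|^2-\varepsilon\|z\|^2,$$

$$\varphi_p(y):=\sup_{z\in\mathcal Z}F_p(y,z),\qquad \psi_p(z):=\inf_{y\in\mathcal Y}F_p(y,z).$$

Thus $f(p)=\inf_{\mathcal Y}\varphi_p$ and $f(0,x)=f(x)$. Let $\mathcal Y^*(p)$ be the set on which $\varphi_p$ attains a finite minimum, and $\mathcal Z^*(p)$ the set on which $\psi_p$ attains a finite maximum. In the arguments of sets we abbreviate $(0,x)$ to $x$.

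**Assumption 2.2.** For each $x\in\mathcal G$, the sets $\mathcal Y^*(x)$ and $\mathcal Z^*(x)$ are non-empty and bounded.

This is the form in which Assumptions 2.2 and 2.3 of [9] are used there. They also require attainment of the finite inner extrema, which we do not need. Assumption 2.2 will be mentioned whenever it is used.

For $w=(y,z)$ and $v=(y',z')$ in $\mathcal W$, with $\|w\|^2=\|y\|^2+\|z\|^2$, define

$$K_p(w,v):=F_p(y,z')-F_p(y',z),\qquad \Gamma_p(w):=\sup_{v\in\mathcal W}K_p(w,v)=\varphi_p(y)-\psi_p(z). \tag{2.1}$$

The function $K$ is continuous in $(p,w,v)$. Moreover, $K_p(w,v)=-K_p(v,w)$, and $K_p(\cdot,v)-\varepsilon\|\cdot\|^2$ is convex. In particular, $\Gamma_p(w)\ge K_p(w,w)=0$. The saddle points of $F_p$ form the closed convex set

$$\mathcal S(p):=\{w\in\mathcal W: K_p(w,v)\le0\ \ \forall v\in\mathcal W\}=\{w\in\mathcal W:\Gamma_p(w)=0\}.$$

Since the variables in $\Gamma_p$ are separated, $\Gamma_p$ attains a finite minimum exactly on

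$$\mathcal M(p):=\mathcal Y^*(p)\times\mathcal Z^*(p).$$

Consequently,

$$\mathcal S(p)\ne\emptyset\quad\Longrightarrow\quad \mathcal S(p)=\mathcal M(p)\ \text{ and }\ f(p)=\varphi_p(y)=\psi_p(z)\quad\forall (y,z)\in\mathcal S(p). \tag{2.2}$$

**Lemma 2.3.** *Let $C$ be non-empty, closed and convex. Let $q:C\to\mathbb R$ be lower semi-continuous, with $q-\varepsilon\|\cdot\|^2$ convex for some $\varepsilon>0$. Then $q$ has a unique minimizer, and every minimizing sequence converges to it.*

**Proof.** An affine minorant of $q-\varepsilon\|\cdot\|^2$ shows that $m:=\inf_C q$ is finite. Convexity at the midpoint of $a,b\in C$ gives
$$\tfrac{\varepsilon}{4}\|a-b\|^2\le\tfrac12\big(q(a)+q(b)\big)-m.$$
Hence there is at most one minimizer, and minimizing sequences are Cauchy. Their limits are minimizers by lower semi-continuity. □

## 3. Saddle points of the regularized games

**Lemma 3.1.** *If $p=(\varepsilon,x)\in\mathcal P$ and $\varepsilon>0$, then $\mathcal S(p)$ consists of one point $w(p)=(y(p),z(p))$.*

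**Proof.** We omit the index $p$. By Lemma 2.3, each function $K(w,\cdot)=-K(\cdot,w)$ has a unique maximizer, so $\Gamma$ is finite. Being the supremum of the functions $K(\cdot,v)$, it also satisfies the hypotheses of Lemma 2.3. Let $u$ be its unique minimizer. We have to show that $\Gamma(u)\le0$.

Let $v$ maximize $K(u,\cdot)$. For $0<t<1$ put $u_t:=(1-t)u+tv$, and let $v_t$ maximize $K(u_t,\cdot)$. Then

$$\Gamma(u)\le\Gamma(u_t)=K(u_t,v_t)\le(1-t)K(u,v_t)+tK(v,v_t). \tag{3.1}$$

Inserting $K(v,v_t)\le\Gamma(v)$ in (3.1), we see that $K(u,v_t)\to\Gamma(u)$ as $t\to0$. Hence $v_t\to v$ by Lemma 2.3. Inserting $K(u,v_t)\le\Gamma(u)$ instead, we obtain
$$\Gamma(u)\le K(v,v_t)\to K(v,v)=0. \qquad\square$$

**Lemma 3.2.** *Let $p_k\to p$ in $\mathcal P$ and $w_k\in\mathcal S(p_k)$.*

(i) *Every cluster point of $\{w_k\}$ belongs to $\mathcal S(p)$.*

(ii) *If $\mathcal M(p)$ is non-empty and bounded, then $\{w_k\}$ is bounded.*

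**Proof.** (i) Pass to the limit in $K_{p_k}(w_k,v)\le0$.

(ii) Fix $a\in\mathcal M(p)$ and $r>0$ such that $\mathcal M(p)$ lies in the open ball of radius $r$ about $a$. Suppose that $\{w_k\}$ is unbounded. Along a subsequence,
$$t_k:=\frac{r}{\|w_k-a\|}\to0,\qquad u_k:=(1-t_k)a+t_kw_k\to u\in\mathcal W,\qquad \|u-a\|=r.$$
For every $v\in\mathcal W$, convexity and $K_{p_k}(w_k,v)\le0$ give
$$K_{p_k}(u_k,v)\le(1-t_k)K_{p_k}(a,v).$$
In the limit, $K_p(u,v)\le K_p(a,v)$. Therefore $\Gamma_p(u)\le\Gamma_p(a)$, that is, $u\in\mathcal M(p)$. This contradicts $\|u-a\|=r$. □

**Theorem 3.3.** *The map $w$ is continuous on $(0,\infty)\times\mathcal G$. Under Assumption 2.2 the following statements hold as well.*

(i) *$\mathcal S(x)=\mathcal Y^*(x)\times\mathcal Z^*(x)\ne\emptyset$ for every $x\in\mathcal G$.*

(ii) *If $p_k\to(0,x)$ in $\mathcal P$ and $w_k\in\mathcal S(p_k)$, then $\operatorname{dist}(w_k,\mathcal S(x))\to0$.*

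(iii) *The set $\bigcup_{x\in\mathcal H}\mathcal S(x)$ is bounded for every compact $\mathcal H\subset\mathcal G$.*

**Proof.** For $\varepsilon>0$ we have $\mathcal M(p)=\mathcal S(p)=\{w(p)\}$, so continuity follows from Lemma 3.2.

Under Assumption 2.2, both parts of that lemma also apply at $p=(0,x)$. The sequence $w(1/k,x)$ is then bounded and has a cluster point in $\mathcal S(x)$. With (2.2), this proves (i). In (ii), the sequence is bounded and all its cluster points lie in $\mathcal S(x)$. If (iii) failed, there would be $x_k\to x$ in $\mathcal H$ and $w_k\in\mathcal S(x_k)$ with $\|w_k\|\to\infty$, contrary to Lemma 3.2 (ii). □

Whenever $\mathcal S(x)\neq\emptyset$, it has a unique point of least norm, the *normal solution* $\hat w(x)=(\hat y(x),\hat z(x))$. By (2.2), its components are the points of least norm in $\mathcal Y^*(x)$ and $\mathcal Z^*(x)$.

## 4. The gradient of $f(\varepsilon,x)$ and pointwise error estimates

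**Lemma 4.1.** *If $(y,z)\in\mathcal S(p)$ and $(y',z')\in\mathcal S(p')$, then*

$$F_{p'}(y',z)-F_p(y',z)\ \le\ f(p')-f(p)\ \le\ F_{p'}(y,z')-F_p(y,z'). \tag{4.1}$$

**Proof.** By (2.2), $F_{p'}(y',z)\le f(p')\le F_{p'}(y,z')$ and $F_p(y,z')\le f(p)\le F_p(y',z)$. Subtract. □

As in [9], differentiability on the closed set $\mathcal G$ refers to increments within $\mathcal G$.

**Theorem 4.2.** *For each $\varepsilon>0$, the function $f(\varepsilon,\cdot)$ is continuously differentiable on $\mathcal G$, with*

$$\nabla_xf(\varepsilon,x)=\nabla_xF\big(x,y(\varepsilon,x),z(\varepsilon,x)\big). \tag{4.2}$$

**Proof.** Apply (4.1) with $p=(\varepsilon,x)$ and $p'=(\varepsilon,x')$, where $x'\to x$ in $\mathcal G$. The quadratic terms cancel. By the mean value theorem, the two outer members equal
$$\langle\nabla_xF(\xi,y',z),x'-x\rangle\quad\text{and}\quad\langle\nabla_xF(\xi',y,z'),x'-x\rangle$$
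for some $\xi,\xi'\in[x,x']$. By Theorem 3.3, $(y',z')\to(y,z)$. Hence both members are $\langle\nabla_xF(x,y,z),x'-x\rangle+o(\|x'-x\|)$. This proves (4.2), whose right-hand side is continuous by the same theorem. □

Applied with $\mathcal Y$ replaced by the single point $y(\varepsilon,x)$, the theorem shows that (4.2) is also the $x$-gradient of $\varphi_{(\varepsilon,x)}(y)$ at $y=y(\varepsilon,x)$. This is the other form of the gradient in [9].

**Theorem 4.3.** *For $\varepsilon>0$, $x\in\mathcal G$ and every $w^*=(y^*,z^*)\in\mathcal S(x)$,*

$$\varepsilon\|y(\varepsilon,x)\|^2-\varepsilon\|z^*\|^2\ \le\ f(\varepsilon,x)-f(x)\ \le\ \varepsilon\|y^*\|^2-\varepsilon\|z(\varepsilon,x)\|^2. \tag{4.3}$$

*In particular, if $\mathcal S(x)\neq\emptyset$, then*

$$\|w(\varepsilon,x)\|\le\|\hat w(x)\|, \tag{4.4}$$

$$-\varepsilon\|\hat z(x)\|^2\le f(\varepsilon,x)-f(x)\le\varepsilon\|\hat y(x)\|^2. \tag{4.5}$$

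**Proof.** Inequality (4.3) is (4.1) with $p=(0,x)$ and $p'=(\varepsilon,x)$. Now take $w^*=\hat w(x)$. Comparing the outer members gives (4.4), and dropping the terms in $y(\varepsilon,x)$ and $z(\varepsilon,x)$ gives (4.5). □

## 5. Convergence of $w(\varepsilon,x)$ to the normal solutions

In this section we assume only that $\mathcal S(x)\neq\emptyset$ for all $x\in\mathcal G$. By Theorem 3.3, this holds under Assumption 2.2. We set $w(0,x):=\hat w(x)$, so that (4.4) holds for $\varepsilon=0$ too.

Following [9], we call $\hat w(x)$ *stable* along a sequence $x_k\to x$ in $\mathcal G$ if there are $s_k\in\mathcal S(x_k)$ with $s_k\to\hat w(x)$.

**Theorem 5.1.** *If $\hat w(x)$ is stable along $x_k\to x$, then $w(\varepsilon_k,x_k)\to\hat w(x)$ for every sequence $\varepsilon_k\to0$, $\varepsilon_k\ge0$. In particular, for each fixed $x\in\mathcal G$, $w(\varepsilon,x)\to\hat w(x)$ as $\varepsilon\to+0$.*

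**Proof.** By (4.4),
$$\|w(\varepsilon_k,x_k)\|\le\|\hat w(x_k)\|\le\|s_k\|\to\|\hat w(x)\|.$$
So the sequence is bounded, and its cluster points have norm at most $\|\hat w(x)\|$. They lie in $\mathcal S(x)$ by Lemma 3.2 (i), hence they all equal $\hat w(x)$. For the last assertion take $x_k=x$ and $s_k=\hat w(x)$. □

**Corollary 5.2.** *Let $\mathcal H\subset\mathcal G$ be compact. Then $w(\varepsilon,\cdot)\to\hat w$ uniformly on $\mathcal H$ as $\varepsilon\to+0$ if and only if $\hat w(x)$ is stable along every sequence $x_k\to x$ in $\mathcal H$.*

**Proof.** Under stability, Theorems 3.3 and 5.1 show that $w$ is continuous on the compact set $[0,1]\times\mathcal H$. It is therefore uniformly continuous, which gives uniform convergence. Conversely, uniform convergence makes $\hat w$ continuous on $\mathcal H$, and one can take $s_k=\hat w(x_k)$. □

The sufficiency of stability is Corollary 5.3 of [9]. The necessity is not stated there.

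**Remark 5.3 (generalized max-functions).** Consider the concave program
$$h(x,z)\to\max,\quad\text{s.t. } z\in\mathcal Z,\quad h_s(x,z)\le0\ (s\in J_1),\quad h_s(x,z)=0\ (s\in J_2),$$
with continuously differentiable data. Put $F=h-\sum_sy_sh_s$ and $\mathcal Y=\mathbb R_+^{J_1}\times\mathbb R^{J_2}$. In [9] it is assumed that the program and its dual are solvable with equal values (see (1.9) and Assumption 2.6 there). This means that $\mathcal S(x)\ne\emptyset$, so all of Sections 4 and 5 applies.

Put $r_s:=\max\{h_s,0\}$ for $s\in J_1$ and $r_s:=h_s$ for $s\in J_2$. Minimization in $y$ gives $y_s(\varepsilon,x)=r_s(x,z(\varepsilon,x))/(2\varepsilon)$, and (4.2) becomes
$$\nabla_xf(\varepsilon,x)=\Big(\nabla_xh-\frac1{2\varepsilon}\sum_sr_s\nabla_xh_s\Big)\big(x,z(\varepsilon,x)\big).$$
This is Theorem 4.5 of [9], where the factor $1/(2\varepsilon)$ is misprinted as $1/\varepsilon$.

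## 6. Uniform estimates and extremal values

**Theorem 6.1.** *Let Assumption 2.2 hold and let $\mathcal H\subset\mathcal G$ be non-empty and compact. Then $\alpha:=\sup_{\mathcal H}\|\hat z\|^2$ and $\beta:=\sup_{\mathcal H}\|\hat y\|^2$ are finite, and*

$$f(x)-\alpha\varepsilon\le f(\varepsilon,x)\le f(x)+\beta\varepsilon\qquad\forall x\in\mathcal H,\ \varepsilon>0. \tag{6.1}$$

**Proof.** Combine Theorem 3.3 (iii) with (4.5). □

Under Assumption 2.2, $f$ is thus a uniform limit of continuous functions on compact subsets of $\mathcal G$, and so it is continuous. We can now recover Theorems 6.4 and 6.5 of [9].

**Corollary 6.2.** *Let Assumption 2.2 hold, and let $\mathcal H:=\{x\in Q:f(x)\le f(\bar x)\}$ be bounded for some $\bar x\in Q$. For $\varepsilon>0$ put $f_*:=\inf_Qf$ and $f_*(\varepsilon):=\min_{\mathcal H}f(\varepsilon,\cdot)$. Then*
$$f_*(\varepsilon)-\beta\varepsilon\le f_*\le f_*(\varepsilon)+\alpha\varepsilon.$$
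*If $x\in\mathcal H$ and $f(\varepsilon,x)\le f_*(\varepsilon)+\delta$, then*
$$f(\varepsilon,x)-\delta-\beta\varepsilon\le f_*\le f(\varepsilon,x)+\varepsilon\|\hat z(x)\|^2-\varepsilon\|y(\varepsilon,x)\|^2.$$

**Proof.** The set $\mathcal H$ is compact and $f_*=\min_{\mathcal H}f$. Taking minima in (6.1) gives the first pair of inequalities, and hence the lower bound in the second pair. The upper bound follows from $f_*\le f(x)$ and the left half of (4.3). □

**Remark 6.3.** For generalized max-functions, Assumption 2.2 includes boundedness of the primal solution sets. Assumption 2.6 of [9], as printed, omits this, but without it the uniform estimate can fail. Take $\mathcal G=[0,1]$, $\mathcal Z=\mathbb R$, $h(x,z)=-x^2(xz-1)^2$ and the single inequality constraint $h_1\equiv-1$. Assumptions 2.4–2.6 of [9] hold, $f\equiv0$, and $\mathcal Z^*(0)=\mathbb R$. A direct computation gives
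$$f(\varepsilon,x)=-\frac{\varepsilon x^2}{x^4+\varepsilon},\qquad\text{so that}\qquad f(\varepsilon,\varepsilon^{1/4})=-\tfrac12\sqrt\varepsilon\quad(0<\varepsilon\le1).$$
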